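# How Good Must the Expert Be? The Threshold for Refining Rule Strengths in MIN/MAX Trees from Perturbed Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valtorta proved that refining the rule strengths of a MIN/MAX inference tree from test cases is NP-Hard, however accurate the expert's estimates are. His tests are tuned more finely than the expert's error. We determine how accurate the estimates must be when such tuning is impossible.

Test inputs come from an arbitrary distribution, and their logarithms are then perturbed by independent Gaussian noise of standard deviation $\sigma$. The tree has $n$ leaves. The logarithm of the strength of each path is known to within $\varepsilon\le\sigma$. Put

$$K=n(\varepsilon/\sigma)^\alpha,\qquad \alpha=1/\log_2(\sqrt5-1)=3.27\ldots$$

Strengths that handle all but a fraction $\delta$ of future tests can be found in time $\mathrm{poly}(n,1/\delta)\exp(O(\sqrt K\ln(K+2)))$. Under the randomized Exponential Time Hypothesis, the exponent cannot be lowered to $o(\sqrt K)$. Polynomial-time refinement therefore ends at $\varepsilon/\sigma=(\ln^2n/n)^{0.3057\ldots}$, to within a power of $\ln\ln n$.

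The algorithm moves each strength that the tests fail to reveal to one end of its allowed interval, chosen from the shape of the tree. We also show that a simple iterative method tolerates zero-mean noise in the outputs and, for fixed $\delta$, works to within a polylogarithmic factor of the threshold.

## CHAPTER ONE: INTRODUCTION

### The problem in practice

An expert can usually supply rules, together with rough values for their strengths. The hope behind knowledge refinement is that a program can correct these values from solved cases.

Valtorta [1987] formalized this task for inference trees with MIN combinators, MAX integrators, and multiplicative attenuations. His Theorems 9.4 and 9.5 show that refinement is NP-Hard for every positive bound on the expert's error. Valtorta and Loveland [1992] obtained similar results for belief networks. Yet refinement programs have been useful in practice [Mahoney and Mooney, 1993]. Valtorta also examined iterative methods based on the work of Rada [1985]. He wished to blame their failures on bad estimates, but found no criterion for an estimate to be bad.

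His model cannot supply a criterion in terms of accuracy, because it has no scale against which to measure the expert's error. If the error is halved, the reduction rescales its tests. Real findings do have a scale: the imprecision with which their certainty factors arise. We ask how small the expert's error must be on that scale.

### A methodology

We use smoothed analysis [Spielman and Teng, 2004]. An adversary chooses the tree, the strengths, the estimates, and the distribution of cases. Each input is then perturbed at random.

One might expect the perturbation to destroy any construction finer than $\sigma$. It does not, because the tree can remove noise. This is the amplification phenomenon of Moore and Shannon [1956]. Valiant [1984] built formulas of size $O(\rho^{-\alpha}L^2)$ that turn a bias $\rho$ into an error probability $e^{-L}$. Boppana [1989] proved each of the two factors optimal, and Dubiner and Zwick [1997] proved their product optimal. The constant $\alpha$ comes from this work, and we use both Valiant's construction and Boppana's inequality. Goldman, Kearns, and Schapire [1993] used amplification for another learning problem, the identification of Boolean formulas under special product distributions.

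The known amplification bounds do not give our upper bound. They treat identically distributed inputs, whereas our adversary may probe a tree differently in every test. Indeed, the obvious refinement procedure can need $\exp(\Omega(K/\ln K))$ tests (Example 4.1). The square root comes from a new rounding theorem (Theorem 4.1). The matching lower bound comes from an encoding of satisfiability that survives the failure of many amplifiers.

The closest convergence results that we know concern max-affine regression [Ghosh et al., 2019; Kim and Lee, 2023]. They give sufficient conditions on the starting point for a single MAX of affine functions. Our trees have arbitrary depth, and our lower bounds are not tied to a particular algorithm.

### Summary of results

All results concern MIN/MAX trees and perturbed tests, with $\varepsilon\le\sigma$.

**(R1)** Refinement takes time $\mathrm{poly}(n,1/\delta)\exp(O(\sqrt K\ln(K+2)))$, for every tree and every distribution of cases (Theorem 4.2).

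**(R2)** Under the randomized Exponential Time Hypothesis (ETH), time $\mathrm{poly}(n,1/\delta)\exp(o(\sqrt K))$ is impossible. This holds along every efficiently computable, non-increasing sequence of ratios $\varepsilon/\sigma$ for which $K/\ln^2n\to\infty$ (Theorem 5.1).

**(R3)** If $\varepsilon/\sigma=n^{-1/\alpha+\gamma}$ for a fixed $\gamma>0$, refinement is NP-Hard under randomized reductions. If RSA is secure, no polynomial-time learner can then even predict two thirds of the outputs to within $\varepsilon/4$, whatever form its predictor takes (Theorem 5.2).

**(R4)** If $\varepsilon/\sigma\le c\,n^{-1/\alpha}/\ln(n/\delta)$, an averaged form of Valtorta's principal path iteration converges geometrically to mean error $\delta\varepsilon$. The outputs may carry zero-mean noise of bounded variance (Theorem 6.1).

| ratio $\varepsilon/\sigma$ | refinement |
|---|---|
| at most $c\,n^{-1/\alpha}/\ln(n/\delta)$ | iteration suffices, even with noisy outputs |
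| $O\big(n^{-1/\alpha}(\ln n/\ln\ln n)^{2/\alpha}\big)$ | polynomial in $n$ and $1/\delta$ |
| $\omega\big(n^{-1/\alpha}(\ln n)^{2/\alpha}\big)$ | not polynomial, under ETH |
| $n^{-1/\alpha+\gamma}$ | NP-Hard under randomized reductions |

*Figure 1.1 Summary of results on refinement from perturbed tests*

### Organization of the paper

Chapter 2 defines the problem. Chapter 3 collects facts on amplification. Chapter 4 proves (R1), chapter 5 proves (R2) and (R3), and chapter 6 proves (R4). Chapter 7 assesses the results.

## CHAPTER TWO: MODELING

### Trees and tests

In a MIN/MAX tree, multiplicative attenuations can be moved to the leaves [Valtorta, 1987, Theorem 4.1]. Each leaf then carries the product of the attenuations on its path. We assume that certainty factors and attenuations are positive, and we take logarithms.

**Definition 2.1** An *inference tree* is a binary tree with $n\ge2$ leaves whose internal nodes are MIN and MAX boxes. It computes a function $F:\mathbb R^n\to\mathbb R$. With *weights* $w$ and input $x$, its output is $F(x+w)$. Leaf $i$ is *principal* if $F(x+w)=x_i+w_i$.

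A box with many inputs stands for any binary tree of boxes of the same kind. Changing every weight by at most $t$ changes the output by at most $t$.

**Definition 2.2** A *perturbed test* for the correct weights $w^*$ is a pair $(x,y)$ with

$$x=z+\sigma g,\qquad y=F(x+w^*).$$

The vector $z$ of *centers* is drawn from an arbitrary distribution, unknown to the algorithm. The vector $g$ is standard Gaussian and independent of $z$.

The centers may be correlated in any way. The principal leaf is almost surely unique. Adding a common constant to the inputs and the output of a test changes nothing that our algorithms use, so tests may be normalized to have certainty factors at most 1.

### The refinement problem

Problem name. Smoothed refinement (SR).

Problem instance. An inference tree; rational numbers $0<\varepsilon\le\sigma$ and $0<\delta<1/4$; rational estimates $w^0$; a source of independent perturbed tests for unknown weights $w^*$ in the box $W=\{w:\|w-w^0\|_\infty\le\varepsilon\}$.

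Question. Find, with probability at least $2/3$, weights $\hat w\in W$ such that a fresh test satisfies
$$\Pr\big[\,|F(x+\hat w)-y|>\delta\varepsilon\,\big]\le\delta .$$

The requirement $\hat w\in W$ is also part of Valtorta's refinement problems. An algorithm may read as many digits of a test as it wishes, and it pays for each digit. Running times omit a factor polynomial in the length of the numbers in the instance.

Throughout, $\rho=\varepsilon/\sigma$ and $K=n\rho^\alpha$. The letters $c,C$, with or without numerical subscripts, denote positive absolute constants unless stated otherwise.

## CHAPTER THREE: AMPLIFICATION

### Introduction

The output of a tree exceeds $t$ exactly when a read-once Boolean formula is true. The formula has AND for MIN and OR for MAX, and its $i$-th leaf says that $x_i+w_i>t$. Once the centers are fixed, these leaves are independent. This chapter describes how fast the probability of such a formula can change.

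Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Let $H(p)=-p\ln p-(1-p)\ln(1-p)$, so that $H(p)\le p\ln(e/p)$. There are constants $c_1\le1$ and $c_2$ with

$$c_1\Phi(t)(1-\Phi(t))\le\varphi(t)\le c_2H(\Phi(t))\qquad\text{for all }t.\tag{1}$$

Indeed, all three functions are even, positive, and continuous. As $t\to-\infty$, we have $\varphi/\Phi\sim|t|$ and $H(\Phi)/\Phi\sim t^2/2$.

### Limits on amplification

We use the two-variable inequality on which Boppana's lower bound rests.

**Fact** [Boppana, 1989]. Let $\alpha'=\alpha/(\alpha-1)$. For all $p,q\in[0,1]$,

$$(qH(p))^{\alpha'}+(pH(q))^{\alpha'}\le H(pq)^{\alpha'}.$$

Below, a *formula* is a read-once formula over AND, OR, and NOT, with independent random leaves. The first lemma is Boppana's induction, with leaves that need not be identically distributed.

**Lemma 3.1** Let a formula have $s$ leaves, whose probabilities depend on a parameter and satisfy $|\dot p_i|\le\kappa H(p_i)$. Then the probability $A$ that it is true satisfies $|\dot A|\le\kappa s^{1/\alpha}H(A)$.

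**Proof** The claim holds at a leaf, and NOT preserves it. Consider an AND of formulas with probabilities $p,q$ and sizes $s_1,s_2$. By Hölder's inequality and the Fact,

$$|\dot A|\le\kappa\big(s_1^{1/\alpha}qH(p)+s_2^{1/\alpha}pH(q)\big)\le\kappa(s_1+s_2)^{1/\alpha}H(pq).$$

The case of OR follows by De Morgan's law.

(End of proof)

**Definition 3.1** A *move* changes each leaf probability from $\Phi(a_i)$ to $\Phi(a_i')$, where $|a_i'-a_i|\le2\rho$. Leaves of probability 0 or 1 are allowed, and they do not change. A prime denotes a probability after the move. The *ratio* of a formula is $A'^2/A$.

If $A=0$ then $A'=0$, and we take the ratio to be 0. We shall often use the Cauchy–Schwarz inequality in the form

$$\frac{(a'+b')^2}{a+b}\le\frac{a'^2}{a}+\frac{b'^2}{b}.\tag{2}$$

We also need a decomposition. Let $u$ be a node of a formula without negations. The *side subtrees* of $u$ are those hanging from the path between $u$ and the root. A side subtree is *neutral* if it is true under an AND or false under an OR. Then

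$$A=q_1+q_2A_u.\tag{3}$$

Here $A_u$ is the probability of $u$, $q_1$ is the probability that the formula is true when $u$ is replaced by false, and $q_2$ is the probability that all side subtrees are neutral. Each of $q_1,q_2$ is a constant or the probability of a formula on the leaves outside $u$.

**Lemma 3.2** Under any move, a formula with $s$ leaves has ratio at most $\exp(C_0(1+s\rho^\alpha))$.

**Proof** Put $s_0=\max\{1,(\ln2/(2c_2\rho))^\alpha\}$. We first show that the ratio is at most $e^4$ when $s\le s_0$.

For $s=1$, the Gaussian likelihood ratio has second moment at most $e^{4\rho^2}\le e^4$, and Cauchy–Schwarz gives the claim.

For $1<s\le s_0$, assume $A>0$ and interpolate linearly between $a_i$ and $a_i'$ in unit time. By (1), Lemma 3.1 applies with $\kappa=2c_2\rho$. Thus $\ell=\ln(e/A)$ satisfies $|\dot\ell|\le\ell\ln2$. Hence $\ell'\ge\ell/2$, which says that $A'^2\le eA$.

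Let $R(s)\ge1$ be the supremum of the ratios of formulas with at most $s$ leaves. We prove by induction that

$$\ln(2R(s))\le5\max\{1,3s/s_0\}.$$

This holds for $s\le s_0$. For a formula with $s>s_0$ leaves, absorb the negations into the leaves. Choose a node $u$ with $s_2\in[s/3,2s/3]$ leaves, and put $s_1=s-s_2$. By (2) and (3), the ratio is at most

$$R(s_1)+R(s_1)R(s_2)\le2R(s_1)R(s_2).$$

Both $s_1$ and $s_2$ exceed $s_0/3$, so their inductive bounds add up to $15s/s_0$, as required. Finally, $1/s_0=O(\rho^\alpha)$.

(End of proof)

### Amplifiers

The next lemma is the construction of Valiant [1984], stated for real values.

**Lemma 3.3** For $0<\eta<1$, one can construct a tree with at most $C\rho^{-\alpha}\ln^2(e/\eta)$ leaves, and a rational number $u$, with the following property. If all leaves have center $u+t$ and a common weight $w$, the output is within $\varepsilon/8$ of $t+w$ with probability at least $1-\eta$.

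**Proof** We may take $t=w=0$. A MAX of two MINs, on four independent copies of a tree, changes the probability of exceeding a given value from $p$ to $f(p)=2p^2-p^4$. The map $f$ is increasing, with fixed points $0$, $\psi=(\sqrt5-1)/2$, and $1$. Also $f'(\psi)=(\sqrt5-1)^2=4^{1/\alpha}$.

Choose $u$ within $\varepsilon/16$ of $\sigma\Phi^{-1}(\psi)$. A leaf exceeds $-\varepsilon/8$ with probability at least $\psi+c\rho$. It exceeds $\varepsilon/8$ with probability at most $\psi-c\rho$.

One application of $f$ multiplies the distance $d$ from $\psi$ by at least $4^{1/\alpha}(1-Cd)$. While $d$ is below a small constant, it grows geometrically, so the product of the factors $1-Cd$ stays bounded away from zero. Thus $\alpha\log_4(1/\rho)+O(1)$ applications reach a constant distance from $\psi$. A constant number more bring the two probabilities within $1/8$ of 1 and 0.

From then on, a distance $d$ from the endpoint becomes at most $4d^2$. So $\log_2\ln(e/\eta)+O(1)$ further applications reduce it to $\eta/2$. Each application multiplies the size by 4.

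(End of proof)

We call this tree an *$\eta$-amplifier*. It is *set at $t$* when its centers are $u+t$. It *fails* when its output misses the stated interval.

## CHAPTER FOUR: REFINEMENT

### Introduction

Whenever leaf $i$ is principal, $y-x_i=w_i^*$. The weights of leaves that are often principal can therefore be read from the tests. The difficulty lies with the remaining leaves. It is tempting to leave them at the expert's estimates.

**Example 4.1** Take $2j$ amplifiers with $\eta=1/(10j)$, and form

$$\mathrm{MAX}\big(U_1,\ldots,U_j,\ \mathrm{MIN}(V_1,\ldots,V_j)\big).$$

All estimates are 0. The $U$'s have correct weight 0 and are set at $-\varepsilon/2$. The $V$'s have correct weight $-\varepsilon$ and are set at 0.

A leaf of a $V$ is principal only if all the $U$'s fail or all the $V$'s fail. This has probability at most $2\eta^j$. Since $K=O(j\ln^2j)$, it takes $\exp(\Omega(K/\ln K))$ tests to see such a leaf. Yet with probability at least $4/5$ no amplifier fails, and then the estimates give an output that is wrong by at least $\varepsilon/4$.

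(End of example)

In the example, it is safe to lower the unseen weights as far as possible. In the dual example, it is safe to raise them. We now show that every tree has a choice of directions that is nearly safe for all distributions of cases at once.

### A rounding rule

Fix an integer $k$ with $\max\{K,2\}\le k\le\min\{n,K+2\}$. Let $n_v$ be the number of leaves below node $v$.

**Definition 4.1** Give the root the numbers $\lambda=\mu=1$. For a child $u$ of $v$, put

$$\lambda(u)=\lambda(v)\,n_u/n_v,\quad\mu(u)=\mu(v)\qquad\text{if $v$ is a MIN box,}$$

$$\lambda(u)=\lambda(v),\quad\mu(u)=\mu(v)\,n_u/n_v\qquad\text{if $v$ is a MAX box.}$$

The *core* consists of the nodes at which both numbers exceed $1/\sqrt k$. A *fringe subtree* is a subtree whose root is outside the core and has its parent in the core. Its leaves are *up leaves* if that parent is a MAX box, and *down leaves* if it is a MIN box.

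The core contains the root and is closed under taking ancestors. Put $m=n/k$, so that $m\ge1$ and $m\rho^\alpha\le1$. Since $\lambda(v)\mu(v)=n_v/n$, each core node has more than $m$ leaves below it. In particular, every leaf lies in a fringe subtree.

**Theorem 4.1** Consider the formula of an inference tree. Suppose that a move does not lower the probability of any up leaf and does not raise that of any down leaf. Then

$$A'^2\le\Gamma A\quad\text{and}\quad(1-A')^2\le\Gamma(1-A),\qquad\text{where }\Gamma=(C_1k)^{\sqrt k}.$$

**Proof** Exchanging MIN with MAX and true with false exchanges the two claims, so we prove the first. Cancelling the move on the down leaves can only increase $A'$. We may therefore assume that only up leaves move.

For a core node $v$, put $h(v)=\lambda(v)\sqrt k>1$. Put $E=e^{3C_0}$. We make two observations.

(a) A formula with at most $2h(v)m$ leaves has ratio at most $E^{h(v)}$. This follows from Lemma 3.2.

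(b) A fringe subtree attached to a MAX box $v$ has at most $h(v)m$ leaves. Its root $u$ has $\lambda(u)=\lambda(v)$ and is outside the core. So $\mu(u)\le1/\sqrt k$, and $n_u\le n\lambda(v)/\sqrt k=h(v)m$.

*Segments.* Call a core node a *fork* if both its children are in the core. We divide the other core nodes into *segments*.

A core node with no child in the core is a *terminal* segment by itself. The nodes with exactly one child in the core form disjoint maximal paths. Cut each path greedily from the top. Begin a segment with one node, and extend it for as long as its fringe subtrees have at most $m$ leaves in total. Thus each of these segments either has at most $m$ fringe leaves or is a single node.

Terminal segments have disjoint subtrees, each with more than $m$ leaves, so there are fewer than $k$ of them. There are then fewer than $k$ forks. Each path ends just above a fork or a terminal segment, so there are fewer than $2k$ paths. Two consecutive segments of a path have more than $m$ fringe leaves together. The total number of segments is therefore at most $k+2k+2n/m=5k$.

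*Induction.* Let $v$ be a fork or the top of a segment. Let $N_v\ge1$ count the segments in its subtree, and let $R_v$ be its ratio. We claim that

$$R_v\le(EN_v)^{h(v)}.\tag{4}$$

We use the inequality $a^h+b^h\le(a+b)^h$, valid for $h\ge1$.

*Case 1: $v$ is terminal.* If $v$ is a MIN box, nothing below it moves, and $R_v\le1$. If it is a MAX box, apply (b) and (a).

*Case 2: $v$ is a MIN fork with children $u_1,u_2$.* Then $R_v=R_{u_1}R_{u_2}$ and $h(v)=h(u_1)+h(u_2)$. This gives (4).

*Case 3: $v$ is a MAX fork.* Write $A_v=A_{u_1}+(1-A_{u_1})A_{u_2}$. The move does not increase $1-A_{u_1}$, so (2) gives $R_v\le R_{u_1}+R_{u_2}$. Both children have the same $h$ as $v$, and $N_v=N_{u_1}+N_{u_2}$. This gives (4).

*Case 4: $v$ is the top of a path segment.* Let $u$ be the core node just below the segment, and write $A_v=q_1+q_2A_u$ as in (3). Side subtrees under MIN boxes do not move, and those under MAX boxes move up. Hence $q_2'\le q_2$.

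The ratio of $q_1$ is at most $E^{h(v)}$. If the segment has at most $m$ fringe leaves, this follows from (a). If it is a single MAX box, it follows from (b) and (a). If it is a single MIN box, then $q_1=0$. Now (2) and $h(u)\le h(v)$ give

$$R_v\le E^{h(v)}+(EN_u)^{h(v)}\le\big(E(N_u+1)\big)^{h(v)},$$

which is (4).

At the root, $h=\sqrt k$, and (4) gives the theorem with $C_1=5E$.

(End of proof)

### Leaves that are rarely principal

To *round* leaf $i$ is to give it weight $w_i^0+\varepsilon$ if it is an up leaf, and $w_i^0-\varepsilon$ if it is a down leaf. Relative to the unknown $w_i^*$, this is a change of at most $2\varepsilon$ in a known direction.

**Lemma 4.1** Let $S$ be a set of leaves that contains the principal leaf under $w^*$ with probability at most $\beta$. Let $\tilde w$ be rounded on $S$ and equal to $w^*$ elsewhere. Then, for every $0<\gamma\le1$,

$$\Pr[F(x+\tilde w)\ne F(x+w^*)]\le n^2\gamma+4\sqrt{\frac{8\Gamma\beta}{c_1\gamma}}.$$

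**Proof** Call the numbers $x_i+w_i^*$, for $i\notin S$, the *fixed values*. The difference of two of them has density at most $1/(2\sqrt\pi\sigma)$. So, except with probability $n^2\gamma$, they are pairwise more than $\gamma\sigma$ apart.

Condition on $z$ and on fixed values that are so separated. Let $b$ be the conditional probability that the principal leaf is in $S$. Write $Y=F(x+w^*)$ and $\tilde Y=F(x+\tilde w)$. Let $t$ be a conditional median of $Y$. We claim that

$$\Pr[Y>t]\le\frac{8b}{c_1\gamma}\quad\text{and}\quad\Pr[Y<t]\le\frac{8b}{c_1\gamma}.\tag{5}$$

Put $A(u)=\Pr[Y>u]$. For $i\in S$, let $p_i=\Pr[x_i+w_i^*>u]$, and let $I_i$ be the probability that leaf $i$ is pivotal in the formula for $Y>u$. On an interval free of fixed values, (1) gives

$$-\frac{dA}{du}\ge\frac{c_1}{\sigma}\sum_{i\in S}p_i(1-p_i)I_i\ge\frac{c_1}{\sigma}A(1-A).$$

The last step is the Efron–Stein inequality: the variance of a function of independent variables is at most the sum of its expected variances in the individual variables.

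Suppose that $(t,t+\gamma\sigma/2)$ is free of fixed values. On this interval $A\le1/2$, so $Y$ falls in it with probability at least

$$A(t)(1-e^{-c_1\gamma/4})\ge A(t)\,c_1\gamma/8.$$

When $Y$ falls there, the principal leaf is in $S$. This proves the first inequality of (5). The second follows in the same way if $(t-\gamma\sigma/2,t)$ is free.

If $t$ is a fixed value, both intervals are free. If it is not, at least one is free, and both probabilities in (5) equal $1/2$. So (5) holds in all cases.

Now apply Theorem 4.1 to the formulas for $Y>t$ and $Y\ge t$, in which the leaves outside $S$ are constants. Each of $\Pr[\tilde Y>t]$ and $\Pr[\tilde Y<t]$ is at most $\sqrt{8\Gamma b/(c_1\gamma)}$. By (5), the same bound holds for $Y$. Outside these four events, $Y=\tilde Y=t$. Average over the conditioning, using the concavity of the square root.

(End of proof)

### The algorithm

**Algorithm 4.1**

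Put

$$\beta=\frac{c_1\delta^3}{1024\,n^2\Gamma},\qquad M=2\Big\lceil\frac n\beta\ln(40n)\Big\rceil,\qquad\zeta=\frac{\delta\varepsilon}{100\,n^2M^2}.$$

1. Draw $M$ tests, and read each number to within $\zeta$.
2. For each leaf $i$, sort the $M$ computed values of $y-x_i$. If two of them differ by at most $4\zeta$, let $\hat w_i$ be one of the two, clipped to $[w_i^0-\varepsilon,w_i^0+\varepsilon]$.
3. Round all the other leaves.

(End of algorithm)

**Theorem 4.2** Algorithm 4.1 solves SR in time $\mathrm{poly}(n,1/\delta)\exp(O(\sqrt K\ln(K+2)))$.

**Proof** Suppose that a close pair in step 2 includes a test whose principal leaf is $j\ne i$. Then $x_j+w_j^*-x_i$ in that test lies within $8\zeta$ of a number determined by the other test. For given $i,j$ and a given ordered pair of tests, this has probability at most $5\zeta/\sigma$. The total probability is at most $5n^2M^2\zeta/\sigma\le1/20$. Outside this event, every weight assigned in step 2 is within $2\zeta$ of the correct one.

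Consider a leaf that is principal with probability at least $\beta/n$. It fails to be principal anywhere in a given half of the sample with probability at most $1/(40n)$. So, except with probability $1/20$, every such leaf is principal twice and is assigned in step 2.

The set $S$ of rounded leaves then satisfies the hypothesis of Lemma 4.1. With $\gamma=\delta/(2n^2)$, the bound in that lemma is $\delta$. Finally, $\|\hat w-\tilde w\|_\infty\le2\zeta\le\delta\varepsilon$.

The running time is $M$ times a polynomial in $n$ and $\ln M$. Since $k\le K+2$, this is within the stated bound.

(End of proof)

## CHAPTER FIVE: HARDNESS

### Introduction

A reduction must produce the outputs of perturbed tests without knowing the correct weights. We arrange that the principal leaf almost always has a known weight. Both theorems of this chapter use a tree of the form

$$\mathrm{MAX}\big(P,\ r^-,\ \mathrm{MIN}(r^+,G)\big).\tag{6}$$

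The *references* $r^+$ and $r^-$ are $e^{-N}$-amplifiers with correct weight 0, where $N$ is a parameter. The tree $G$ is built from amplifiers called *cells*. The leaves of a cell share a correct weight, either $+\varepsilon$ or $-\varepsilon$. The padding $P$ has weight 0 and brings the number of leaves up to $n$. All estimates are 0.

Put $\Lambda=\sigma\lceil3+\sqrt{2(N+\ln2n)}\rceil$. A subtree is *on* if its centers are $\Lambda$, and *off* if they are $-\Lambda$. The padding is always off. By the Gaussian tail bound, except with probability $e^{-N}$, all on leaves have value at least $2\varepsilon$ and all off leaves have value at most $-2\varepsilon$, for all weights in $W$.

### The matching lower bound

By ETH we mean the randomized form of the hypothesis of Impagliazzo and Paturi [2001]: for some $\xi>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\xi N})$.

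**Theorem 5.1** Assume ETH. Let $\rho(n)\in(0,1]$ be rational, non-increasing, and computable in time polynomial in $n$. Suppose that $K(n)=n\rho(n)^\alpha$ satisfies $K(n)/\ln^2n\to\infty$. Then for every $c$ there is a $\gamma>0$ such that SR, with $\sigma=1$ and $\varepsilon=\rho(n)$, cannot be solved in time $O((n/\delta)^c\,2^{\gamma\sqrt K})$. This remains true if the tolerance $\delta\varepsilon$ is relaxed to $\varepsilon/4$.

**Proof** Let a 3-CNF expression on $N$ variables be given. Let $q$ be a large constant, to be fixed last. We may assume that $q$ divides $N$ and that $N$ is large. Put

$$\theta=\frac1{30q},\qquad b=\frac{6N}q,\qquad Q=qb,\qquad s=\Big\lceil\frac{\ln q}\theta\Big\rceil,\qquad\eta=e^{-q/\theta}.$$

Let $L$ be an integer between $Ne^{s(1+\theta)}$ and twice that number.

*(1) The code.* Divide the variables into $q$ equal groups. A Hamming ball of radius $b/4$ in $\{0,1\}^b$ has at most $2^{0.82b}$ points. The greedy construction therefore gives, in time $2^{O(b)}$, a code with $2^{N/q}=2^{b/6}$ words and distance at least $b/4$.

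Give each group $2b$ *positions*, two for each coordinate of the code. An assignment to the group selects $b$ positions, one from each pair, according to its code word. Two different assignments together select at least $5b/4$ positions. For an assignment $a$ to some of the groups, let $D(a)$ be the set of selected positions.

*(2) The tree.* Let $G$ be the MIN of $L$ *rows*. Each row is the MAX of $2Q$ cells, one for each position. Each cell is an $\eta$-amplifier.

By Lemma 3.3, the tree (6) needs at most $C_qN^2\rho^{-\alpha}$ leaves, where $C_q$ depends only on $q$. Choose $n$ with

$$C_qN^2\le K(n)\le3C_qN^2.$$

Such an $n$ exists and can be found by successive search, because $K(n)\to\infty$ and $K(n+1)\le2K(n)$. The tree then fits in $n$ leaves. Also $n\ge K(n)\to\infty$, so the hypothesis on $K$ gives $\ln n=o(N)$.

Suppose from now on that the expression has a satisfying assignment $a^*$. In every row, give weight $+\varepsilon$ to the $Q$ cells in $D(a^*)$, and $-\varepsilon$ to the other $Q$ cells.

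*(3) High tests.* Let $J$ be a set of three groups. An assignment to $J$ is *legal* if it satisfies every clause whose variables all lie in $J$. A set $Z$ of positions of $J$ is *unavoidable* if $|Z\cap D(a)|\ge\theta b$ for every legal $a$. There are at most $q^32^{6b}$ unavoidable sets in all, and they can be listed in time $2^{O(b)}$.

There is one high test for each row and each unavoidable set $Z$. In that row, the cells of $Z$ are set at 0 and the others are off. All other rows are on. The reference $r^+$ is set at $\varepsilon/2$, and $r^-$ is off.

At least $\theta b$ cells of $Z$ have weight $+\varepsilon$. They all fail with probability at most $\eta^{\theta b}\le e^{-N}$. Hence, except with probability $3e^{-N}$, the on and off leaves behave as stated and $y=r^+\ge3\varepsilon/8$.

*(4) The low test.* Here $r^+$ is on, and $r^-$ is set at $-\varepsilon/2$. Each cell is independently *active* with probability $s/Q$. Active cells are set at 0, and the others are off.

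In a given row, all active cells have output at most $-7\varepsilon/8$ with probability at least

$$(1-s/Q)^Q(1-\eta s/Q)^Q\ge e^{-s(1+\theta)}.$$

The inequality holds for large $N$ because $\eta<\theta$. The rows are independent, so some row has this property except with probability $e^{-N}$. Hence, except with probability $3e^{-N}$, the on and off leaves behave as stated and $y=r^-\le-3\varepsilon/8$.

*(5) The simulation.* Draw the low test with probability $1/2$, and a uniformly random high test otherwise. This distribution of centers does not depend on $a^*$. Perturb the centers, and report the value of the appropriate reference as $y$. Each reported test differs from a true one with probability at most $3e^{-N}$.

Run the supposed algorithm with $\delta=(\theta/8)^{6b}$, stopping it at its time bound $T$. Then

$$\log_2T\le\Big(\frac{36c\log_2(240q)}q+\gamma\sqrt{3C_q}+o(1)\Big)N.\tag{7}$$

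By taking $q$ large and then $\gamma$ small, we can make the coefficient of $N$ as small as we wish. In particular $3Te^{-N}\to0$. So, with probability at least $2/3-o(1)$, the algorithm returns weights $\hat w$ whose error exceeds $\varepsilon/4$ with probability at most $\delta$.

*(6) Decoding.* For each cell, consider the probability that its output is positive when it is set at 0 and has weights $\hat w$. These probabilities are easily approximated from the leaves upward. So for each row $i$ we can compute a set $X_i$ of positions with two properties. Cells in $X_i$ are positive with probability at least $1-\theta$. Cells outside $X_i$ are non-positive with probability at least $\theta/2$.

*Claim A. For every row $i$ and every $J$, some legal assignment $a$ has $|D(a)\setminus X_i|<\theta b$.*

Otherwise, the positions of $J$ outside $X_i$ form an unavoidable set $Z$. In the high test for $i$ and $Z$, all cells of $Z$ are non-positive with probability at least $(\theta/2)^{6b}$. Outside the exceptional event of step (3), the output under $\hat w$ is then at most 0, while $y\ge3\varepsilon/8$. The probability of error is therefore at least

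$$\frac{(\theta/2)^{6b}-3e^{-N}}{2Lq^32^{6b}}.$$

For large $q$ and $N$, this exceeds $\delta$, a contradiction.

*Claim B. Some row has $|X_i|\le(1+4\theta)Q$.*

Otherwise, in the low test, each row lacks a positive active cell with probability at most

$$e^{-s(1-\theta)(1+4\theta)}\le e^{-s(1+2\theta)}\le1/2.$$

So every row has a positive active cell with probability at least

$$\exp\big(-2Le^{-s(1+2\theta)}\big)\ge\exp\big(-4Ne^{-s\theta}\big)\ge e^{-4N/q}.$$

Outside the exceptional event of step (4), the output under $\hat w$ is then positive, while $y\le-3\varepsilon/8$. The probability of error is at least $(e^{-4N/q}-3e^{-N})/2>\delta$, a contradiction.

Take the row given by Claim B. By Claim A, $X_i$ has more than $(1-\theta)b$ positions in each group. It therefore has at most $(1+5\theta q)b=7b/6$ positions in each group.

Since $5b/4-2\theta b>7b/6$, each group has at most one assignment that selects fewer than $\theta b$ positions outside $X_i$. The legal assignments of Claim A must therefore agree on common groups. Every clause lies within some $J$, so together they satisfy the expression. We find them by trying every row and enumerating the assignments of each group separately.

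We accept only after checking a satisfying assignment, so an unsatisfiable expression is never accepted. The whole procedure, including sampling to the required precision, takes time polynomial in $T$, $n$, and $2^b$. By (7), suitable choices of $q$ and $\gamma$ make this $O(2^{\xi N})$, contradicting ETH.

(End of proof)

### Hardness under other assumptions

**Theorem 5.2** Fix $0<\gamma\le1/\alpha$. Consider instances in which $\varepsilon/\sigma$ is within a factor of 2 of $n^{-1/\alpha+\gamma}$.

(a) SR cannot be solved in time $\mathrm{poly}(n,1/\delta)$ unless NP = RP.

(b) Suppose that a polynomial-time algorithm produces, with probability at least $2/3$, a polynomial-time predictor of any form that is within $\varepsilon/4$ of $y$ on at least two thirds of fresh tests. Then RSA can be inverted in randomized polynomial time.

**Proof** Let $G_0$ be a read-once AND/OR formula with $N$ leaves, and let $a\in\{0,1\}^N$ be a *key*. A *pattern* marks each leaf with 0, 1, or a star. Its *label* is the value of $G_0$ when each starred leaf $i$ receives $a_i$.

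Form $G$ by replacing each leaf of $G_0$ with an $e^{-N}$-amplifier. Cell $i$ has weight $+\varepsilon$ if $a_i=1$, and $-\varepsilon$ otherwise. The tree (6) needs $O(N^3\rho^{-\alpha})$ leaves. Since $K=\Theta(n^{\alpha\gamma})$, it fits in $n=\mathrm{poly}(N)$ leaves.

Translate 0, 1, and star into off, on, and set at 0. Set $r^\pm$ at $\pm\varepsilon/2$. Except with probability $(N+3)e^{-N}$, the output is $r^+\ge3\varepsilon/8$ for label 1, and $r^-\le-3\varepsilon/8$ for label 0. Thus polynomially many labeled patterns can be turned into perturbed tests without the key.

(a) We adapt the reduction of Valtorta [1987, Theorem 5.1] from monotone 3-SAT. Let $G_0$ be the AND of a left OR and a right OR, each with one leaf per variable. There are three kinds of pattern.

- A positive clause stars its variables on the left, puts 0 on the rest of the left, and puts 1 on the right. Its label is 1.
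- A negative clause does the same with the sides exchanged.
- A variable stars its two leaves and puts 0 elsewhere. Its label is 0.

A satisfying assignment on the left and its complement on the right form a key consistent with these labels. Conversely, the left half of any consistent key is a satisfying assignment.

Draw uniformly from the $t$ patterns, and take $\delta=1/(30t)$. For label 1, turn $r^-$ off. For label 0, turn $r^+$ on. The correct outputs are still as described above.

Given $\hat w$, decode each cell to a bit that agrees with the sign of its output with probability at least $1/3$. A pattern has at most three stars. If the decoded key mislabels it, the output has the wrong sign on that pattern with probability at least $1/27-o(1)$. The overall probability of error would then exceed $\delta$. So the decoded key is consistent.

(b) Kearns and Valiant [1994] prove that RSA can be inverted if polynomial-size Boolean formulas can be weakly learned in polynomial time, under arbitrary distributions, by any polynomially evaluatable hypotheses. We use the standard universal-formula reduction (compare [Pitt and Warmuth, 1990]).

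A formula of size $\ell$ on $\ell$ variables is equivalent to one of depth $O(\log\ell)$ [Spira, 1971]. It is therefore equivalent to a complete alternating binary tree of depth $O(\log\ell)$ with literals at its leaves. Form $G_0$ by replacing each leaf of that tree with an OR of $2\ell$ leaves, one per literal. The key selects the correct literal in each OR.

An example becomes the pattern that stars the leaves of its true literals and puts 0 elsewhere. The label of this pattern is the value of the formula. The sign of the supposed predictor then gives the label with probability at least $2/3-o(1)$, which is weak learning.

(End of proof)

## CHAPTER SIX: NOISY TESTS

### An iterative algorithm

Algorithm 4.1 relies on accurate outputs. We now let $y=F(x+w^*)+e$, where the noise $e$ has conditional mean 0 and conditional variance at most $\nu^2$, given $x$.

Valtorta's Algorithm 9.2 adjusts the principal leaf to fit one test at a time. We average its corrections.

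**Algorithm 6.1**

Start with $w=w^0$, and repeat the following round.

1. Draw $M$ fresh tests, and group them by their principal leaf under $w$.
2. For each leaf with a nonempty group, add to its weight the mean of $y-F(x+w)$ over the group. Make all these changes simultaneously.
3. Clip the weights to $W$.

(End of algorithm)

**Theorem 6.1** Suppose that

$$40c_2\,n^{1/\alpha}(\varepsilon/\sigma)\,\big(1+\ln(20n/\delta)\big)\le1\quad\text{and}\quad M\ge\frac{64n(\nu^2+4\varepsilon^2)}{\delta^2\varepsilon^2}.$$

After $\lceil\log_9(5/\delta)\rceil$ rounds, $\mathbb E|F(x+w)-F(x+w^*)|\le\delta\varepsilon$. The expectation is over the samples and a fresh input.

**Proof** *Stability of principal leaves.* Evaluate the tree with the estimates $w^0$. Let $E_i(t)$ be the event that every side subtree of leaf $i$ exceeds $x_i+w_i^0+t$ if it is under a MIN box, and is below $x_i+w_i^0-t$ if it is under a MAX box.

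On $E_i(2\varepsilon)$, leaf $i$ is principal for all weights in $W$. If leaf $i$ is the unique principal leaf for some weights in $W$, then $E_i(-2\varepsilon)$ holds. Put

$$P_i=\Pr[E_i(-2\varepsilon)],\qquad D_i=P_i-\Pr[E_i(2\varepsilon)].$$

Given $z$ and $x_i$, the event $E_i(t)$ is a formula. By (1) and Lemma 3.1, its probability $p$ decreases in $t$ at rate at most $(c_2/\sigma)\,n^{1/\alpha}\,p(1-\ln p)$. The function $p(1-\ln p)$ is increasing and concave on $[0,1]$. Integrating over $t$ and then averaging, we get

$$D_i\le4c_2\,n^{1/\alpha}\rho\,P_i(1-\ln P_i).$$

Put $a=\delta/(20n)$, and call leaf $i$ *common* if $P_i\ge a$. For a common leaf, $D_i\le P_i/10$. For any other leaf, $D_i\le P_i<a$.

*One round.* Put $d=w^*-w$ and $\Psi=\sum_iP_i|d_i|$. Let $I(t)$ be the principal leaf under $w+td$. Almost surely,

$$r:=F(x+w^*)-F(x+w)=\int_0^1d_{I(t)}\,dt.$$

Hence $\mathbb E|r|\le\Psi$, and it suffices to bound $\Psi$.

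Let $p_i=\Pr[I(0)=i]$ and $b_i=\mathbb E[r-d_i\mid I(0)=i]$. If $I(t)\ne I(0)$, then for each of these two leaves $j$, the event $E_j(-2\varepsilon)$ holds and $E_j(2\varepsilon)$ does not. Therefore

$$\sum_ip_i|b_i|\le\int_0^1\mathbb E|d_{I(t)}-d_{I(0)}|\,dt\le\sum_jD_j|d_j|\le\frac\Psi{10}+2\varepsilon na.$$

Let $M_i$ be the size of group $i$, and put $v=\sqrt{\nu^2+4\varepsilon^2}$. Each residual in the group has variance at most $v^2$. Clipping does not increase the error. If the group is empty, the error stays at most $2\varepsilon\le v$. So the new error $d_i^+$ satisfies

$$\mathbb E|d_i^+|\le|b_i|+v\,\mathbb E\sqrt{\frac2{M_i+1}}\le|b_i|+v\sqrt{\frac2{Mp_i}}.$$

For common leaves, $P_i\le\frac{10}9p_i$. The other leaves contribute at most $2\varepsilon na$ to the new value $\Psi^+$. Since $\sum_i\sqrt{p_i}\le\sqrt n$,

$$\mathbb E\Psi^+\le\frac\Psi9+5\varepsilon na+2v\sqrt{\frac nM}\le\frac\Psi9+\frac{\delta\varepsilon}2.$$

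Initially $\Psi\le\varepsilon(10/9+na)\le2\varepsilon$. After $j$ rounds, $\mathbb E\Psi\le2\varepsilon\,9^{-j}+9\delta\varepsilon/16$. This is at most $\delta\varepsilon$ once $9^j\ge5/\delta$.

(End of proof)

## CHAPTER SEVEN: CONCLUSION

### Assessment of results

For MIN/MAX trees and perturbed tests, the question of when an estimate is good has a quantitative answer. The expert's error must be below about $\sigma n^{-0.306}$. This is a mild demand: a tree ten times as large requires estimates only about twice as accurate. Under the stated complexity assumptions, no efficient method can tolerate a larger power of $n$. The principal path iteration, once averaged, already attains that power.

Above the threshold, the cost grows as $\exp(K^{1/2+o(1)})$, assuming ETH. To attain this rate, our algorithm abandons the expert's values on the leaves that the tests do not reveal. Theorem 4.1 shows that an error of known direction can be far less harmful than a smaller error of unknown direction.

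### Directions for further research

A factor $\ln K$ separates the exponents in Theorems 4.2 and 5.1. We do not know how much of it is necessary.

The proof of Theorem 5.1 takes $\delta$ exponentially small in $\sqrt K$, and it allows the algorithm time polynomial in $1/\delta$. For constant $\delta$, Theorem 5.2(b) gives the same critical power of $n$, but we have not determined the exact cost above it.

The upper bounds hold at every depth. The hard trees near the threshold have logarithmically many alternations of MIN and MAX, so trees with a bounded number of alternations may tolerate worse estimates.

Our results do not cover probabilistic sum, acyclic graphs, or errors $\varepsilon>\sigma$.
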